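# Low-Pass Compressed Sensing: A Phase Transition for Every Decay Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—For random measurement matrices, the high-SNR limits of compressed sensing are described by one effective signal-to-interference-plus-noise ratio (SINR), shared by all recovery tasks. This paper asks what becomes of that description when the measurements are the lowest frequencies of the signal. It is shown that detection of the sparsity pattern has an SINR proportional to the SNR above an explicit sampling rate, which depends on how quickly the amplitude distribution decays at the origin. Below this rate the SINR is a fractional power of the SNR. Both the constant of proportionality and the power are determined. Estimation has a separate transition. For Bernoulli-Gaussian signals with small sparsity rate $\kappa$, the two transitions occur near $(4/\pi)\kappa\log(1/\kappa)$ and $2\sqrt\kappa$. At every sampling rate above $\kappa$, the optimal detection exponent is approached by an algorithm whose running time is nearly linear in the signal length.**

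## I. Introduction

Consider a sparse vector $\mathbf x\in\mathbb R^n$ observed as

$$\mathbf y=A\mathbf x+\mathsf{snr}^{-1/2}\mathbf w, \tag{1}$$

where $A$ is $m\times n$ and $\mathbf w$ is standard Gaussian noise. One may wish to locate the nonzero entries or to estimate their values. Let $\kappa$ be the fraction of nonzero entries and let $\rho=m/n$.

One body of work treats random matrices. For i.i.d. Gaussian $A$, Reeves and Gastpar [1], building on [2], [3], describe (1) at high SNR by a scalar channel with SINR $(\rho-\kappa)\,\mathsf{snr}$. Two features of this description stand out. The behavior of the amplitudes near zero affects the scalar problem but not the SINR. Moreover, an SINR inferred from detection carries over to other tasks. The corresponding predictions for the minimum mean-squared error (MMSE) have been proved [4]–[6], and free random matrices are studied in [7].

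A second body of work treats low-pass measurements, under the name of super-resolution. Its guarantees require a minimum separation or a bound on the size of clusters [8]–[12]; see also [13] on the conditioning of Fourier submatrices. The i.i.d. signals of [1] contain arbitrarily long clusters and satisfy no such condition. For random but *known* locations, simulations suggest a power law for small eigenvalues [14] and a divergent noise amplification [15], and square random Vandermonde matrices are proved to be badly conditioned [16].

This paper asks whether the SINR description of [1] holds for low-pass measurements. We find the high-SNR behavior of optimal detection and estimation, with unknown support, at every rate $\kappa<\rho<1$. To our knowledge, even the exponents were previously unknown. Neither of the two features above survives.

### A. Problem Formulation

The entries of $\mathbf x$ are i.i.d. copies of $X\sim(1-\kappa)\delta_0+\kappa p_{\tilde X}$. We assume that $\tilde X$ has finite moments of all orders and *polynomial decay rate* $L\in(0,\infty)$ in the sense of [1]:

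$$\Pr[|\tilde X|\le h]\sim\tau h^L,\qquad h\to0, \tag{2}$$

with $\tau\in(0,\infty)$. We also assume that for some $\gamma\in(0,1]$,

$$d_{\rm TV}(\tilde X,\tilde X+h)\le C|h|^\gamma\quad\text{for all }h. \tag{3}$$

In particular, $\tilde X$ falls in any interval of length $h$ with probability at most $Ch^\gamma$. Gaussian amplitudes qualify with $L=1$, and gamma amplitudes give every $L$.

Let $m$ be odd with $m/n\to\rho\in(\kappa,1)$. The rows of $A$ are an orthonormal basis for the span of the vectors $(\cos(2\pi qj/n))_j$ and $(\sin(2\pi qj/n))_j$, $0\le q\le(m-1)/2$. Indices, also called sites, are read modulo $n$. The problem is invariant under cyclic shifts.

Let $S^*$ be the support of $\mathbf x$. As in [1], the *distortion function* $D(\rho,\mathsf{snr})$ is the infimum of those $D$ for which some possibly randomized estimate $\hat S$ satisfies

$$\Pr\left[\max\left(\frac{|S^*\setminus\hat S|}{|S^*|},\frac{|\hat S\setminus S^*|}{|\hat S|}\right)>D\right]\to0,\qquad n\to\infty.$$

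We write $\mathcal M(\rho,\mathsf{snr})$ for the upper or lower limit of $n^{-1}\mathbb E\|\mathbf x-\mathbb E[\mathbf x|\mathbf y]\|^2$. Our results hold for both.

**Notation:** We put $\epsilon=\mathsf{snr}^{-1/2}$ and $\ell=\log(1/\epsilon)$. The limit $n\to\infty$ is always taken before $\epsilon\to0$. We write $f\lesssim g$ for $\limsup f/g\le1$. Constants $C$ do not depend on $n$ or $\epsilon$, and $\mathrm i$ is the imaginary unit.

### B. Overview of Main Results

The transitions are located by the function

$$\varrho(\theta)=\frac4\pi\int_0^1\frac{\kappa}{\kappa+(1-\kappa)t^\theta}\,\frac{dt}{1+t^2}. \tag{4}$$

It increases strictly and continuously from $\varrho(0)=\kappa$ to $\varrho(\infty)=1$. The *critical decay rate* $L^*$ is the solution of $\varrho(L^*)=\rho$.

The constants come from an interpolation problem. Let $\mathcal B_\rho$ be the space of real sequences in $\ell^2(\mathbb Z)$ with spectrum in $[-\pi\rho,\pi\rho]$. For $U\subset\mathbb Z\setminus\{0\}$, define the *noise amplification*

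$$N_\rho(U)=\inf\{\|f\|:\ f\in\mathcal B_\rho,\ f(0)=1,\ f|_U=0\}. \tag{5}$$

Let $\mathcal S$ contain each integer independently with probability $\kappa$, and set

$$\mathcal S_R=\{s\in\mathcal S:0<|s|\le R\},\qquad N=N_\rho(\mathcal S_\infty),\qquad c_\theta=(\mathbb EN^\theta)^{-2/\theta}.$$

Finally, $D_{\rm scalar}(s)$ is the scalar distortion function of [1], recalled in Section II.

**Theorem 1.** *Fix $0<\kappa<\rho<1$. On $(0,L^*)$, the coefficient $c_\theta$ is positive, strictly decreasing, and less than $(\rho-\kappa)/(1-\kappa)$. As $\mathsf{snr}\to\infty$, the following hold.*

*(a)* **Detection above the transition:** *If $\rho>\varrho(L)$, then*
$$D(\rho,\mathsf{snr})\sim D_{\rm scalar}(c_L\cdot\mathsf{snr}).$$

*(b)* **Detection at or below the transition:** *If $\rho\le\varrho(L)$, then*
$$D(\rho,\mathsf{snr})=\mathsf{snr}^{-L^*/2+o(1)}.$$

*(c)* **Estimation:** *If $\rho>\varrho(2)$, then $\mathcal M(\rho,\mathsf{snr})\sim\kappa/(c_2\cdot\mathsf{snr})$. Otherwise, $\mathcal M(\rho,\mathsf{snr})=\mathsf{snr}^{-L^*/2+o(1)}$.*

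*(d)* **Computation:** *For each $\alpha<\min(L,L^*)$ and all large $\mathsf{snr}$, the distortion $\mathsf{snr}^{-\alpha/2}$ is achievable with $O(n\log n)+n\cdot\mathsf{snr}^{O(1)}$ arithmetic operations.*

Table I restates these results. The SINR of a task is the scalar SNR giving the same error. For estimation it is asymptotic to $\kappa/\mathcal M$.

TABLE I
EFFECTIVE SINR AT HIGH SNR, $\kappa<\rho<1$

| Matrix | Task | Transition | SINR above | SINR below |
|---|---|---|---|---|
| Gaussian (as described in [1]) | Either | $\kappa$ | $(\rho-\kappa)\,\mathsf{snr}$ | n/a |
| Low-pass | Detection | $\varrho(L)$ | $c_L\,\mathsf{snr}$ | $\mathsf{snr}^{L^*/L+o(1)}$ |
| Low-pass | Estimation | $\varrho(2)$ | $c_2\,\mathsf{snr}$ | $\mathsf{snr}^{L^*/2+o(1)}$ |

For Bernoulli-Gaussian signals, partial fractions give both transitions:

$$\varrho(1)=\frac{\kappa}{\kappa^2+(1-\kappa)^2}\left(\kappa+\frac{4(1-\kappa)}{\pi}\log\frac1{\sqrt2\,\kappa}\right),$$

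$$\varrho(2)=\frac{\frac4\pi\sqrt{\kappa(1-\kappa)}\arccos\sqrt\kappa-\kappa}{1-2\kappa}\qquad(\kappa\ne1/2).$$

At the value $\kappa=10^{-4}$ used in [1], these are about $1.13\times10^{-3}$ and $1.98\times10^{-2}$. Throughout this seventeen-fold range of sampling rates, detection has an SINR proportional to $\mathsf{snr}$, while $\mathsf{snr}\cdot\mathcal M$ diverges polynomially.

Section II treats the scalar problem. Section III shows that $L^*$ is the tail exponent of $N$. Section IV handles the unknown support and completes the proof.

## II. The Scalar Setting

Suppose one tests whether $X\ne0$ by thresholding $|X+s^{-1/2}Z|$, with $Z$ standard Gaussian. The function $D_{\rm scalar}(s)$ is the larger of the two conditional error probabilities, minimized over the threshold.

**Proposition 1.** *As $s\to\infty$, $D_{\rm scalar}(s)\sim\tau\,(L\log s/s)^{L/2}$.*

This is [1, Proposition 1], where the factor $L\log s$ is printed with power $1/2$. The two forms agree for $L=1$.

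*Proof.* The threshold $(\beta\log s/s)^{1/2}$ has false alarm probability $s^{-\beta/2+o(1)}$. By (2) and dominated convergence, its miss probability is asymptotic to $\tau(\beta\log s/s)^{L/2}$. Both probabilities are monotone in the threshold. Let $\beta\to L$ from each side. ∎

To connect this with (1), let $P_\rho$ be the projection onto $\mathcal B_\rho$. Since $f(j)=\langle f,P_\rho e_j\rangle$ on $\mathcal B_\rho$, the number $1/N_\rho(U)$ is the distance from $P_\rho e_0$ to the closed span of $\{P_\rho e_j:j\in U\}$. Hence $N_\rho(U\cap[-R,R])\uparrow N_\rho(U)$. For finite $U$,

$$1/N_\rho(U)=\min\{\|P_\rho v\|:\ v_0=1,\ \operatorname{supp}v\subset U\cup\{0\}\}>0. \tag{6}$$

Also $\|Av\|\to\|P_\rho v\|$ for each fixed finitely supported $v$. Thus, if the interfering entries are known to lie in $U$, least squares yields a scalar channel for $x_0$ with limiting SNR $\mathsf{snr}/N_\rho(U)^2$.

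## III. Noise Amplification

For $\theta>0$, let $\psi(g)=\log(1-\kappa+\kappa e^{\theta g})$. Substituting $t=e^{-g}$ in (4) and then applying Fubini's theorem gives

$$\theta\varrho(\theta)=\frac2\pi\int_0^\infty\frac{\psi'(g)}{\cosh g}\,dg=\frac2\pi\int_0^1\psi(\operatorname{arcsech}t)\,dt. \tag{7}$$

### A. Lower Bound on the Tail

**Proposition 2.** *As $t\to\infty$, there is $R=O(\log t)$ such that $\Pr[N_\rho(\mathcal S_R)\ge t]\ge t^{-L^*-o(1)}$.*

*Proof.* Any $f$ admissible in (5) extends to an entire function with $|f(z)|\le\|f\|e^{\pi\rho|\operatorname{Im}z|}$. On the unit disc,
$$\operatorname{Re}\frac{1-\xi^2}{1+\xi^2}\ge\left|\operatorname{Im}\frac{2\xi}{1+\xi^2}\right|.$$
Therefore the analytic function
$$\xi\mapsto f\left(\frac{2R\xi}{1+\xi^2}\right)\exp\left(-\pi\rho R\,\frac{1-\xi^2}{1+\xi^2}\right)$$
is bounded there by $\|f\|$. A zero $s\in(-R,R)$ of $f$ gives a zero with $\log(1/|\xi|)=\operatorname{arcsech}(|s|/R)$. By Jensen's formula,

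$$\log N_\rho(\mathcal S_R)\ge Z_R:=\sum_{s\in\mathcal S_R}\operatorname{arcsech}(|s|/R)-\pi\rho R.$$

By (7), $R^{-1}\log\mathbb Ee^{\theta Z_R}\to\pi\theta(\varrho(\theta)-\rho)$. At $\theta=L^*$ this limit vanishes and has derivative $a=\pi L^*\varrho'(L^*)>0$. Under the law tilted by $e^{L^*Z_R}$, Chernoff's bound therefore gives $Z_R/R\to a$ in probability. Undoing the tilt,
$$\Pr[Z_R\ge(a-\delta)R]\ge e^{-L^*(a+\delta)R-o(R)}$$
for each $\delta\in(0,a/2)$. Apply this with $R=\lceil\log t/(a-\delta)\rceil$. Since $N_\rho(\mathcal S_R)$ increases with $R$ and $\delta$ is arbitrary, the claim holds with $R=\lceil2\log t/a\rceil$. ∎

### B. Upper Bound on the Moments

The matching bound must account for clusters of every shape. We need a version that tolerates a few extra points.

**Proposition 3.** *If $\varrho(\theta)<\rho$, then for each integer $r\ge0$,*
$$\mathbb E\sup_{\Delta\subset\mathbb Z\setminus\{0\},\,|\Delta|\le r}N_\rho(\mathcal S_\infty\cup\Delta)^\theta<\infty.$$

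The proof draws on two classical ideas. One is the construction of band-limited functions with prescribed zeros through logarithmic potentials and duality [17], [18]. The other is the use of harmonic measure on a strip to prove sharp inequalities for conjugate functions [19].

Fix $\rho_1\in(\varrho(\theta),\rho)$, and let $\Omega_b(dt)=b\,dt/(\pi(t^2+b^2))$. Recall that a harmonic function of polylogarithmic growth on the upper half-plane, continuous up to the boundary, is the Poisson integral of its boundary values. In particular, its value at $\mathrm ib$ is its $\Omega_b$-mean.

**Lemma 1.** *There is $a_0>0$ with the following property. Let $H$ be analytic on the closed upper half-plane, with logarithmic growth, $\operatorname{Re}H\ge0$ and $|\operatorname{Im}H|\le\pi/2$. If $a=\operatorname{Re}H(\mathrm ib)\le a_0$, then*
$$\int\psi(\operatorname{Re}H)\,d\Omega_b\le\theta\rho_1a.$$

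*Proof.* Let $\psi_o$ be the odd extension of $\psi|_{[0,\infty)}$. Let $h$ be its Poisson integral on the strip $|v|\le\pi/2$, with the same data on both edges. Explicitly,
$$h(u+\mathrm iv)=\mathbb E\psi_o(u+T_v),\qquad \sinh T_v=\mathsf C\cos v,$$
where $\mathsf C$ is standard Cauchy.

On the half-strip $u\ge0$, the function $\psi(u)-h(u+\mathrm iv)$ is subharmonic and vanishes on the boundary. It is bounded because $\psi_o$ is Lipschitz. Hence $\psi(u)\le h(u+\mathrm iv)$.

Since $\psi'$ is increasing and $|T_v|\le|T_0|$,
$$\partial_uh=\mathbb E\psi'(|u+T_v|)\le\mathbb E\psi'(u+|T_0|).$$
The density of $|T_0|$ is $2/(\pi\cosh g)$. By (7), the right side tends to $\theta\varrho(\theta)$ as $u\downarrow0$. Thus, for some $a_0>0$, we have $h(u+\mathrm iv)\le\theta\rho_1u$ whenever $0\le u\le a_0$. As $h\circ H$ is harmonic,
$$\int\psi(\operatorname{Re}H)\,d\Omega_b\le\int h\circ H\,d\Omega_b=h(H(\mathrm ib))\le\theta\rho_1a.\qquad∎$$

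Let $K(t)=\log|t+\mathrm i|$. For a finite signed measure $\mu$, put
$$\Phi_\mu(x)=\int\big(K(t-x)-K(t)\big)\,\mu(dt).$$
Let $d(\cdot\|\kappa)$ denote binary relative entropy. The next lemma bounds the potential created by a density profile in terms of its entropy.

**Lemma 2.** *Let $\sigma:\mathbb R\to[\kappa,1]$ be measurable and equal to $\kappa$ outside a bounded set $E$. Let $J=\int d(\sigma(t)\|\kappa)\,dt$ and*
$$\lambda(dt)=\frac{\sigma(t)-\rho_1}{1+t^2/b^2}\,dt.$$
*For all large $b$, there is a finitely supported positive measure $\nu$ such that $(\lambda+\nu)(\mathbb R)=0$ and $\sup_x\Phi_{\lambda+\nu}(x)\le J/\theta+1$.*

*Proof.* We have $\lambda=\pi b(\sigma-\rho_1)\Omega_b$ and $\Omega_b(E)\to0$. For large $b$, therefore,
$$M:=-\lambda(\mathbb R)\ge\pi b(\rho_1-\kappa)/2.$$
If $\nu$ has mass $M$, then
$$\Phi_{\lambda+\nu}(x)=\int Q(t,x)\,(\lambda+\nu)(dt),\qquad Q(t,x)=K(t-x)-K(x)-K(t).$$
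Here $|Q(t,x)|\le2K(t)+1$, and $Q(t,\cdot)$ is continuous on $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$. The functions $\Phi_{\lambda+\nu}$ thus form a convex subset of $C(\bar{\mathbb R})$.

Suppose the conclusion fails. Separating this subset from the open convex set $\{\phi:\max\phi<J/\theta+1\}$ gives a probability measure $\omega$ on $\bar{\mathbb R}$ with $\int\Phi_{\lambda+\nu}\,d\omega\ge J/\theta+1$ for all $\nu$. Taking $\nu=M\delta_t$ shows that $t\mapsto\int Q(t,x)\,\omega(dx)$ is bounded below. Subtract its infimum and call the result $G$. Then

$$G\ge0,\qquad\int G\,d\lambda\ge J/\theta+1. \tag{8}$$

Now $Q(\cdot,x)$ is the log-modulus on $\mathbb R$ of
$$z\mapsto\frac{z+\mathrm i-x}{(\mathrm i-x)(z+\mathrm i)},$$
read as $1/(z+\mathrm i)$ when $x=\infty$. This map is constant if $x=0$. Otherwise it sends $\{\operatorname{Im}z>-1\}$ onto a half-plane whose boundary contains $0$. After a rotation, its logarithm has imaginary part in $[-\pi/2,\pi/2]$. That logarithm is $O(\log(2+|z|))$ on the closed upper half-plane, uniformly in $x$. Averaging over $\omega$ and subtracting a real constant, we obtain an $H$ as in Lemma 1 with $\operatorname{Re}H=G$ on $\mathbb R$. Put $a=\int G\,d\Omega_b$.

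If $a\le a_0$, use Lemma 1 and the Fenchel inequality $\theta\sigma g\le d(\sigma\|\kappa)+\psi(g)$ to get
$$\theta\int G\,d\lambda\le J+\pi b\left(\int\psi(G)\,d\Omega_b-\theta\rho_1a\right)\le J.$$
This contradicts (8).

If $a>a_0$, use $\int(H-H(\mathrm ib))^2\,d\Omega_b=0$. It shows that $G$ and $\operatorname{Im}H$ have the same variance under $\Omega_b$, which is at most $\pi^2/4$. Consequently,
$$\frac1{\pi b}\int G\,d\lambda=-\frac{aM}{\pi b}+\int(G-a)(\sigma-\kappa)\,d\Omega_b\le-\frac{a_0(\rho_1-\kappa)}2+\frac\pi2\sqrt{\Omega_b(E)}.$$
The right side does not depend on $\omega$ and is negative for large $b$. This also contradicts (8). ∎

*Proof of Proposition 3.* Choose $\eta>0$ with $\rho_1+3\eta<\rho$, and let $\rho_2=\rho_1+2\eta$.

*Step 1: the entropy of a pattern.* Partition $\mathbb R$ into the blocks $[j^2,(j+1)^2)$ and $[-(j+1)^2,-j^2)$, $j\ge0$. For $U\subset\mathbb Z$, let $\bar\sigma_U$ equal $|U\cap B|/|B|$ on each block $B$. Set
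$$\sigma_U=\max(\bar\sigma_U-\eta,\kappa),\qquad J(U)=\int d(\sigma_U\|\kappa)\,dt.$$
Then $J$ is increasing in $U$. We have $\Pr[|\mathcal S\cap B|=p|B|]\le e^{-|B|d(p\|\kappa)}$. For $p\ge\kappa+\eta$, convexity gives $d(p\|\kappa)\ge d(p-\eta\|\kappa)+d(\kappa+\eta\|\kappa)$. By independence of the blocks,

$$\mathbb Ee^{J(\mathcal S)}\le\prod_B\left(1+|B|e^{-|B|d(\kappa+\eta\|\kappa)}\right)<\infty. \tag{9}$$

*Step 2: placing zeros.* Let $U\subset\mathbb Z\setminus\{0\}$ be finite. The constants below do not depend on $U$. Apply Lemma 2 to $\sigma_U$, with $b$ so large that $(1+t^2/b^2)^{-1}\ge1-\eta$ wherever $\bar\sigma_U>0$. Then the measure $(\rho_2-\bar\sigma_U)\,dt+\lambda+\nu$ is positive. Hence
$$\Lambda(t)=\rho_2t+(\lambda+\nu-\bar\sigma_U\,dt)\big((-\infty,t]\big)$$
is nondecreasing. Moreover, $\Lambda(t)-\rho_2t$ tends to $0$ at $-\infty$ and to $-|U|$ at $+\infty$.

Let $t_j=\min\{t:\Lambda(t)\ge j\}$. For a large integer $q$, define a measure of total mass zero by
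$$\zeta=\sum_{s\in U}\delta_s+\sum_{j=-q}^{q-|U|}\delta_{t_j}-\sum_{j=-q}^q\delta_{j/\rho_2}.$$
The last two sums together have distribution function $\Lambda(t)-\rho_2t+O(1)$, with an absolute constant. To see this, choose an interval outside which $\Lambda(t)-\rho_2t$ is within $1$ of its limits. For large $q$, the cutoffs on $j$ have no effect inside this interval. Outside it, the two counts differ by $O(1)$ on the left and by $-|U|+O(1)$ on the right.

The block containing $t$ has length $O((1+|t|)^{1/2})$, so the same bound holds for the distribution function of $\zeta-\lambda-\nu$. Integrating by parts, with $K'(t)=\operatorname{Re}(t+\mathrm i)^{-1}$,

$$|\Phi_\zeta(x)-\Phi_{\lambda+\nu}(x)|\le C\int\frac{|x|(1+|t|)^{1/2}}{|t-x+\mathrm i|\,|t+\mathrm i|}\,dt\le C(1+|x|)^{2/3}. \tag{10}$$

*Step 3: the interpolating function.* Let $F$ be the multiple of
$$\sin(\pi\rho_2(z+\mathrm i))\,\frac{\prod_{s\in U}(z-s)\prod_{j=-q}^{q-|U|}(z+\mathrm i-t_j)}{\prod_{j=-q}^q(z+\mathrm i-j/\rho_2)}$$
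with $F(0)=1$. It is entire of exponential type $\pi\rho_2$ and vanishes on $U$. On $\mathbb R$, the sine has modulus between $\sinh\pi\rho_2$ and $\cosh\pi\rho_2$. Also,
$$\log|1-x/s|\le K(s-x)-K(s)+1/(2s^2).$$
Together with (10) and Lemma 2, this gives
$$\log|F(x)|\le\Phi_\zeta(x)+C\le J(U)/\theta+C(1+|x|)^{2/3}.$$

Let $\chi_0(z)=\prod_{j\ge1}\sin(a_jz)/(a_jz)$, where $a_j$ is proportional to $j^{-5/4}$ and $\sum a_j=\pi\eta$. It has type at most $\pi\eta$. Counting the factors with $a_j|x|\ge e$ shows that $|\chi_0(x)|\le Ce^{-|x|^{4/5}/C}$. The function
$$F(z)\,\chi_0(z)\prod_{j\in\Delta}(1-z/j)$$
therefore has type less than $\pi\rho$ and decays rapidly on $\mathbb R$. By the Paley–Wiener theorem and Poisson summation, the real part of its restriction to $\mathbb Z$ lies in $\mathcal B_\rho$. Thus
$$N_\rho(U\cup\Delta)\le C_re^{J(U)/\theta}\qquad\text{for all }|\Delta|\le r.$$
Take $U=\mathcal S_R$, let $R\to\infty$, and apply (9). ∎

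### C. Continuity in the Sampling Rate

**Proposition 4.** *We have $\mathbb EN^{-2}=(\rho-\kappa)/(1-\kappa)$. If $\theta<L^*$, then $\mathbb EN_{\rho_0}(\mathcal S_\infty)^\theta\to\mathbb EN^\theta$ as $\rho_0\uparrow\rho$.*

*Proof.* By Proposition 3 and stationarity, almost surely every $s\in\mathcal S$ has a function in $\mathcal B_\rho$ equal to $1$ at $s$ and to $0$ on the rest of $\mathcal S$. Hence $P_\rho$ is injective on $\ell^2(\mathcal S)$. The partial isometry $\Gamma$ in the polar decomposition of $P_\rho\mathbf 1_{\mathcal S}$ then satisfies $\Gamma^*\Gamma=\mathbf 1_{\mathcal S}$ and $\Gamma\Gamma^*=\Pi$, where $\Pi$ projects onto the closed span of $\{P_\rho e_s:s\in\mathcal S\}$. By stationarity,
$$\mathbb E\Pi_{00}=\sum_j\mathbb E\Gamma_{0,j}^2=\sum_j\mathbb E\Gamma_{-j,0}^2=\kappa.$$
Now $\rho-\Pi_{00}$ is the squared distance from $P_\rho e_0$ to that span. It equals $N^{-2}\mathbf 1(0\notin\mathcal S)$, and the identity follows.

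As $\rho_0\uparrow\rho$, the variables $N_{\rho_0}(\mathcal S_\infty)$ decrease to a limit that is at least $N$. The identity, applied at each $\rho_0$, forces this limit to equal $N$ almost surely. Dominated convergence and Proposition 3 finish the proof. ∎

By Proposition 2, $N$ is not constant. Propositions 3 and 4 and the strict power mean inequality now give the assertions about $c_\theta$ in Theorem 1.

## IV. Bounds for Unknown Support

### A. Local Consistency

Fix $0<\theta<\theta_0<L^*$ and $\rho_0\in(\varrho(\theta_0),\rho)$. Choose $\delta>0$ with $(1-\delta)\theta_0>\theta$. Write $N_0=N_{\rho_0}$, and set
$$\eta=\frac{\rho-\rho_0}2,\qquad q=\lceil(\theta+3)\ell\rceil,\qquad W=\lceil q/\eta\rceil,\qquad \chi(t)=\left(\frac{\sin(\pi\eta t/q)}{\pi\eta t/q}\right)^q.$$
Then $W=O(\ell)$ and $\sum_{|j|>W}|\chi(j)|\le C\epsilon^{\theta+3}$. Let $I_i$ be the set of sites within distance $W$ of $i$.

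For $U\subset\{j:0<|j|\le W\}$, let $f_U$ be $\chi$ times the minimizer defining $N_0(U)$. Then $f_U\in\mathcal B_{\rho_0+\eta}$, and
$$f_U(0)=1,\qquad f_U|_U=0,\qquad\|f_U\|\le N_0(U),\qquad|f_U(j)|\le|\chi(j)|N_0(U).$$
Define the observable filter outputs
$$Y_i(U)=\sum_{|j|\le W}f_U(j)\,(A^T\mathbf y)_{i+j}.$$

Since $AA^T=I$, we may write $\mathbf y=A\mathbf z$ with $\mathbf z=\mathbf x+\epsilon\mathbf w$, where $\mathbf w$ is now standard Gaussian in $\mathbb R^n$. Let $\mathbf z^\perp=\mathbf z-A^T\mathbf y$. For large $n$, the periodization of $f_U$ lies in the row space of $A$, so $\sum_{j\in\mathbb Z}f_U(j)z^\perp_{i+j}=0$.

Call site $i$ *quiet* if
$$\sum_{|j|\le W}w_{i+j}^2\le\ell^2\qquad\text{and}\qquad\sum_{|j|>W}|\chi(j)z^\perp_{i+j}|\le\epsilon^2.$$
At a quiet site, for every $U$,

$$Y_i(U)=\sum_{|j|\le W}f_U(j)x_{i+j}+\epsilon N_0(U)\big(g_i(U)+e_i(U)\big),\qquad|e_i(U)|\le\epsilon, \tag{11}$$

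where $g_i(U)=N_0(U)^{-1}\sum_{|j|\le W}f_U(j)w_{i+j}$ satisfies $|g_i(U)|\le\ell$.

A random set of sites has *density at most $p$* if its size is at most $(p+o(1))n$ with probability tending to one. Suppose membership of $i$ is decided by a shift-invariant rule from the entries of $(\mathbf x,\mathbf w)$ within distance $O(W)$ of $i$. Then, by Chebyshev's inequality, the density is at most the probability of membership. We use this fact without further comment.

The first condition for quietness fails with probability at most $2^{2W+1}e^{-\ell^2/4}$. Summing over $i$ shows that the second fails at no more than $C\epsilon^{\theta+1}\sqrt n\|\mathbf z\|$ sites. Non-quiet sites therefore have density $O(\epsilon^{\theta+1})$.

Let $r$ be a constant, chosen below. For a set $B$ of sites, define:

- $U_i(B)=\{j:0<|j|\le W,\ i+j\in B\}$;
- $\mathcal U_i(B)$, the family obtained by adding to $U_i(B)$ at most $r$ points of $\{j:0<|j|\le W\}$;
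- $V_i(B)=\max\{N_0(U):U\in\mathcal U_i(B)\}$.

Write $V_i=V_i(S^*)$. It is independent of $x_i$, and Proposition 3 gives

$$\mathbb EV_i^{\theta_0}\le C. \tag{12}$$

Say that $B$ *fits at $i$* if $V_i(B)\le\epsilon^{\delta-1}$ and, in case $i\notin B$,
$$|Y_i(U)|\le2\epsilon\ell N_0(U)\qquad\text{for all }U\in\mathcal U_i(B).$$
This property depends only on $\mathbf y$ and $B\cap I_i$. Call site $i$ *regular* if both of the following hold.

- (R1) Every site of $I_i$ is quiet, and $S^*$ fits at each of them.
- (R2) Every set that fits throughout $I_i$ omits fewer than $r$ points of $S^*\cap I_i$.

**Proposition 5.** *For a sufficiently large constant $r$, irregular sites have density $O(\epsilon^\theta)$.*

*Proof.* By (11), $S^*$ fits at every quiet site $j$ with $V_j\le\epsilon^{\delta-1}$. By (12), failures of (R1) have density $O(W\epsilon^{\theta+1}+W\epsilon^{(1-\delta)\theta_0})=O(\epsilon^\theta)$.

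Suppose (R1) holds, $B$ fits throughout $I_i$, and $\Delta\subset(S^*\setminus B)\cap I_i$ has $r$ points. For $j\in\Delta$, apply (11) with $U=U_j(B\cup\Delta)\in\mathcal U_j(B)$. We obtain

$$x_j\ne0\quad\text{and}\quad\Big|x_j+\sum_{t\in I_j\setminus\Delta}a_{jt}x_t\Big|\le4\ell\epsilon^\delta\qquad\text{for all }j\in\Delta. \tag{13}$$

The coefficients $a_{jt}$ are determined by $\Delta$ and $B\cap[i-2W,i+2W]$. Fix this pair of sets and condition on the entries outside $\Delta$. By (3), the event (13) has probability at most $(C\ell\epsilon^\delta)^{\gamma r}$.

There are at most $3^{4W+1}\le\epsilon^{-C_0}$ such pairs, where $C_0$ does not depend on $r$. Choose $r$ with $\gamma\delta r>C_0+\theta$ and take a union bound. ∎

### B. Local Search + Thresholding

At site $i$, consider the sets $B\subset[i-3W,i+3W]$ that fit at every site within $2W$ of $i$. Choose one minimizing $V^*(B)=\max_{j\in I_i}V_j(B)$. Put $i$ in $\hat S$ if such a set exists and
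$$|Y_i(U_i(B))|>2\epsilon\ell V^*(B).$$

**Proposition 6.** *This algorithm achieves distortion $\epsilon^{\min(L,\theta)-o(1)}$ using $O(n\log n)+n\cdot\mathsf{snr}^{O(1)}$ operations.*

*Proof.* Suppose that all sites of $I_i$ are regular and that none has $0<|x_j|\le4\epsilon\ell V^*(S^*)$. By Proposition 5, (2) and (12), the sites $i$ where this fails have density
$$O\big(W\epsilon^\theta+W^2(\epsilon\ell)^{\min(L,\theta)}\big).$$

The restriction of $S^*$ is a candidate, so $V^*(B)\le V^*(S^*)$. If $j\in(S^*\setminus B)\cap I_i$, then (R2) at $j$ gives $U_j(B\cup S^*)\in\mathcal U_j(B)$. By (11), $|x_j|\le4\epsilon\ell V^*(B)$, which was excluded. Hence $B\supset S^*\cap I_i$. It follows that $|Y_i(U_i(B))-x_i|\le2\epsilon\ell V^*(B)$, and the decision at $i$ is correct.

One fast Fourier transform computes $A^T\mathbf y$. Each filter comes from a linear system of size $O(W)$, and each site needs $2^{O(W)}=\mathsf{snr}^{O(1)}$ operations. ∎

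### C. Posterior Sampling

To obtain sharp constants, draw $(\mathbf x',\mathbf w')$ from the conditional law of $(\mathbf x,\mathbf w)$ given $\mathbf y$, independently of the true pair. We use the standard fact that the two pairs are exchangeable and produce the same $\mathbf y$. Primes denote quantities computed from the second pair, and $S'$ is the support of $\mathbf x'$.

Call a site *good* if it is regular for both pairs. At a good site $i$, both supports fit throughout $I_i$. By (R2), the set $U=U_i(S^*\cup S')$ belongs to both $\mathcal U_i(S^*)$ and $\mathcal U_i(S')$. Comparing the two versions of (11),

$$x_i-x_i'=\epsilon N_0(U)\big(g_i'(U)-g_i(U)+e\big),\qquad|e|\le2\epsilon,\qquad N_0(U)\le\min(V_i,V_i'). \tag{14}$$

**Proposition 7.** *If $L<L^*$, then $D(\rho,\mathsf{snr})\lesssim\tau(2L\ell\epsilon^2)^{L/2}\,\mathbb EN^L$.*

*Proof.* We use the estimate $S'$. Take $\theta>L$ and $\beta>L$, and set $T=\sqrt{2\beta\ell}$ and $p=(\epsilon T)^L$. Note that $W=O(T^2)$.

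Let $G_i=\max\{|g_i(U)|:U\in\mathcal U_i(S^*)\}$. Given $\mathbf x$, each $g_i(U)$ is centered Gaussian with variance at most one, so
$$\Pr[G_i>t\mid\mathbf x]\le2(2W+1)^re^{-t^2/2}.$$
Call $j$ *weak* if $0<|x_j|\le3\epsilon TV_j$. By (2) and (12), this has probability $O(p)$.

Discard a site $i$ in any of the following cases:

1. Some site of $I_i$ is not good.
2. For one of the two pairs, $G_j>T$ for some $j\in I_i$.
3. For one of the two pairs, $I_i$ contains a weak site and $G_i>\sqrt T$.

These cases have densities $O(W\epsilon^\theta)$, $O(W^{r+1}\epsilon^\beta)$ and $O(pW^{r+1}e^{-T/2})$. Each is $o(p)$.

Let $i\in S^*\setminus S'$ be a remaining site. By (14) it is weak, so $G_i\le\sqrt T$.

If $S'\setminus S^*$ meets $I_i$, then by (14) $I_i$ also contains a site that is weak for $\mathbf x'$. Thus $G_i'\le\sqrt T$, and (14) improves to $0<|x_i|\le3\epsilon\sqrt T\,V_i$. Such sites have density $O(pT^{-L/2})=o(p)$.

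Otherwise $U=U_i(S^*)$ in (14), and
$$0<|x_i|\le\epsilon\,(T+2\sqrt T)\,N_0(U_i(S^*)).$$
The last factor is independent of $x_i$ and stochastically dominated by $N_0(\mathcal S_\infty)$. By (2) and dominated convergence, such sites have density at most $(\kappa\tau\,\mathbb EN_0(\mathcal S_\infty)^L+o(1))\,p$.

By symmetry the same bounds hold for $S'\setminus S^*$. Both $|S^*|/n$ and $|S'|/n$ converge in probability to $\kappa$. Hence $D(\rho,\mathsf{snr})\lesssim\tau p\,\mathbb EN_0(\mathcal S_\infty)^L$. Let $\beta\downarrow L$ and $\rho_0\uparrow\rho$, using Proposition 4. ∎

**Proposition 8.** *We have $\mathcal M\le\epsilon^{\min(2,L^*)-o(1)}$. If $L^*>2$, then $\mathcal M\lesssim\kappa\epsilon^2\,\mathbb EN^2$.*

*Proof.* By cyclic symmetry, the MMSE per entry is $\frac12\mathbb E(x_0-x_0')^2$. For large $n$, site $0$ fails to be good with probability $O(\epsilon^\theta)$. Since $X$ has all moments, Hölder's inequality bounds the contribution of this event by $\epsilon^{\theta-o(1)}$.

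If site $0$ is good, then $|x_0-x_0'|\le3\epsilon\ell V_0$ and $\epsilon V_0\le1$. By (12), this event contributes $O(\ell^2\epsilon^{\min(2,\theta)})$. Letting $\theta\uparrow L^*$ proves the first claim.

Now take $\theta>2$. At a good site belonging to exactly one support, (14) bounds the nonzero entry by $3\ell\epsilon^\delta$. So the supports differ in $I_0$ with probability $O(\epsilon^c)$ for some $c>0$. By (12) and Hölder's inequality, this event contributes $o(\epsilon^2)$.

It remains to treat the event that site $0$ is good and the supports agree on $I_0$. Define
$$\xi=\mathbf 1(x_0\ne0)\sum_{|j|\le W}f_{U_0(S^*)}(j)\,w_j.$$
On that event, (14) gives $|x_0-x_0'|\le\epsilon|\xi-\xi'|+2\epsilon^2V_0$. Since $\xi$ and $\xi'$ are i.i.d. given $\mathbf y$,
$$\tfrac12\mathbb E(\xi-\xi')^2\le\mathbb E\xi^2\le\kappa\,\mathbb EN_0(\mathcal S_\infty)^2.$$
Let $\rho_0\uparrow\rho$ and apply Proposition 4. ∎

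### D. Lower Bounds for Any Algorithm

**Proposition 9.**

*(i) Both $D(\rho,\mathsf{snr})$ and $\mathcal M$ are at least $\epsilon^{L^*+o(1)}$.*

*(ii) If $L<L^*$, then $D(\rho,\mathsf{snr})\gtrsim\tau(2L\ell\epsilon^2)^{L/2}\,\mathbb EN^L$.*

*(iii) If $L^*>2$, then $\mathcal M\gtrsim\kappa\epsilon^2\,\mathbb EN^2$.*

*Proof.* Applying a uniformly random cyclic shift turns an algorithm achieving distortion $D$ into a test of $x_0\ne0$. As $n\to\infty$, its unconditional miss and false alarm probabilities are at most $\kappa D+o(1)$ and $D+o(1)$.

For any test, let $\phi_U(a)$ be the probability of declaring $x_0\ne0$, given that $x_0=a$ and that the rest of the support in a fixed window around $0$ is $U$. Let $v$ be as in the constraint of (6). By (3), replacing $x_j$ by $x_j+av_j$ for $j\in U$ changes the law of $\mathbf y$ by at most $C\sum_{j\in U}|av_j|^\gamma$ in total variation. After this replacement, the observation is the one under $x_0=0$ shifted by $aAv$. Revealing the unshifted entries and applying the Neyman–Pearson lemma gives

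$$\phi_U(a)\le\mathsf Q\Big(\mathsf Q^{-1}(\phi_U(0))-\frac{|a|\,\|Av\|}{\epsilon}\Big)+C\sum_{j\in U}|av_j|^\gamma, \tag{15}$$

where $\mathsf Q$ is the Gaussian tail function.

*(i)* Use Proposition 2 with $t=1/\epsilon$, so that $R=O(\ell)$. By (6), with probability at least $\epsilon^{L^*+o(1)}$ the set $\mathcal S\cap[-R,R]$ supports a nonzero $v$ with $\|P_\rho v\|\le\epsilon\|v\|_\infty$. Recenter at a largest entry of $v$. By stationarity, this costs a factor of at most $2R+1$ in probability. Thus, with probability at least $\epsilon^{L^*+o(1)}$, the pattern $U=\mathcal S_{2R}$ admits a $v$ in (6) with $\|v\|_\infty=1$ and $\|P_\rho v\|\le\epsilon$.

Let $h=\ell^{-2/\gamma}$. For such $U$, small $\epsilon$ and large $n$, (15) gives $\phi_U(a)\le\phi_U(0)+1/2$ for all $|a|\le h$. By (2), $\Pr[h/2<|X|\le h]=\epsilon^{o(1)}$. Therefore every test errs with probability at least $\epsilon^{L^*+o(1)}$, even counting only the cases $x_0=0$ and $h/2<|x_0|\le h$. This bounds $D(\rho,\mathsf{snr})$.

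For the test $\mathbf 1(|\mathbb E[x_0|\mathbf y]|>h/4)$, each such error entails squared error at least $h^2/16$. This bounds $\mathcal M$.

*(ii)* Take an achievable distortion within $\epsilon^{2L}$ of the infimum. By Proposition 7 it is at most $\epsilon^{L-o(1)}$. Fix a window $[-R,R]$ independent of $\epsilon$. Each of its finitely many patterns $U$ has positive probability. Hence $\phi_U(0)\le\epsilon^{L-o(1)}$ for large $n$, and
$$\mathsf Q^{-1}(\phi_U(0))\ge(1-o(1))\sqrt{2L\ell}.$$
Use the minimizer of (6) in (15). For each $\beta<L$, we find that $\phi_U(a)\to0$ uniformly over $|a|\le\epsilon\sqrt{2\beta\ell}\,N_\rho(U)$. By (2),
$$D(\rho,\mathsf{snr})\gtrsim\tau(2\beta\ell\epsilon^2)^{L/2}\,\mathbb EN_\rho(\mathcal S_R)^L.$$
Let $\beta\uparrow L$ and $R\to\infty$.

*(iii)* Fix $R$. Reveal the support in $[-R,R]$ and all entries outside it, and consider the case where this support is $U\cup\{0\}$. The least squares estimate $\hat{\mathbf x}=\mathbf x_{U\cup\{0\}}+\epsilon\boldsymbol\zeta$ is then sufficient. Here $\boldsymbol\zeta$ is Gaussian and independent of the amplitudes. Its covariance converges as $n\to\infty$, with $\operatorname{Var}\zeta_0\to N_\rho(U)^2$.

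By (3), the law of $(\hat{\mathbf x},\boldsymbol\zeta)$ is within $O(\epsilon^\gamma)$ in total variation of that of the independent pair $(\mathbf x_{U\cup\{0\}},\boldsymbol\zeta)$. The error of any estimate of $x_0$ based on $\hat{\mathbf x}$ has the form $\epsilon(\zeta_0-\varphi(\hat{\mathbf x}))$. Since $\zeta_0$ is symmetric and unimodal, for every $M>0$,
$$\mathbb E\min\{M,(\zeta_0-\varphi(\hat{\mathbf x}))^2\}\ge\mathbb E\min\{M,\zeta_0^2\}-O(M\epsilon^\gamma).$$
Let $n\to\infty$, $\epsilon\to0$ and $M\to\infty$, in that order. Averaging over patterns gives $\mathcal M\gtrsim\kappa\epsilon^2\,\mathbb EN_\rho(\mathcal S_R)^2$. Let $R\to\infty$. ∎

*Proof of Theorem 1.* The condition $\rho>\varrho(\theta)$ is equivalent to $\theta<L^*$, and $2\ell=\log\mathsf{snr}$. Part (a) follows from Propositions 1, 7 and 9(ii). Parts (b) and (d) follow from Propositions 6 and 9(i), with $\theta$ close to $L^*$. Part (c) follows from Propositions 8, 9(i) and 9(iii). ∎

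## V. Discussion and Future Work

With low-pass measurements, each entry behaves at high SNR like a scalar channel with its own SNR, namely $\mathsf{snr}/N^2$. Detection averages $N^L$ over the entries, and estimation averages $N^2$. For Gaussian matrices the analogue of $N$ concentrates, which explains why a single SINR suffices in [1]. Here $\Pr[N>t]=t^{-L^*+o(1)}$, so the two tasks have different transitions unless $L=2$.

The divergence seen in the simulations of [15] is consistent with this picture. They use $\kappa=0.4$ and $\rho=0.5$, whereas $\varrho(2)\approx0.76$. Theorem 1 shows that above $\varrho(2)$ the asymptotic noise sensitivity is finite, even when the support is unknown.

Efficient recovery at all rates above $\kappa$ was already known for spatially coupled random matrices [20]. Part (d) gives efficient detection at these rates with the deterministic low-pass matrix. The degree of our polynomial in $\mathsf{snr}$ grows as the target exponent approaches the optimum, and we do not claim that the algorithm is practical.

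Several questions remain. At and below the transitions we have found only the exponent, and logarithmic corrections may be present. We know no closed form for $c_\theta$ with $\theta>0$. It would also be interesting to find the analogue of (4) for two-dimensional signals, where our one-variable complex analysis does not apply.

## References

[1] G. Reeves and M. Gastpar, "Compressed sensing phase transitions: Rigorous bounds versus replica predictions," in *Proc. Conf. Information Sciences and Systems*, 2012.

[2] G. Reeves and M. Gastpar, "The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing," arXiv:1006.3128.

[3] G. Reeves and M. Gastpar, "Approximate sparsity pattern recovery: Information-theoretic lower bounds," arXiv:1002.4458.

[4] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," arXiv:1111.6822.

[5] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

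[6] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," arXiv:1701.05823.

[7] A. Tulino, G. Caire, S. Verdú, and S. Shamai, "Support recovery with sparsely sampled free random matrices," arXiv:1208.5269.

[8] D. L. Donoho, "Superresolution via sparsity constraints," *SIAM J. Math. Anal.*, vol. 23, 1992.

[9] E. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," arXiv:1203.5871.

[10] L. Demanet and N. Nguyen, "The recoverability limit for superresolution via sparsity," arXiv:1502.01385.

[11] W. Li and W. Liao, "Stable super-resolution limit and smallest singular value of restricted Fourier matrices," arXiv:1709.03146.

[12] D. Batenkov, L. Demanet, G. Goldman, and Y. Yomdin, "Conditioning of partial nonuniform Fourier matrices with clustered nodes," arXiv:1809.00658.

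[13] R. Shah and J. Urschel, "On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices," arXiv:2604.15135.

[14] A. Nordio, C.-F. Chiasserini, and E. Viterbo, "Bandlimited field reconstruction for wireless sensor networks," arXiv:0707.1954.

[15] M. Haikin and R. Zamir, "Analog coding of a source with erasures," arXiv:1602.03498.

[16] G. H. Tucci and P. A. Whiting, "Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices," arXiv:1202.3184.

[17] A. Beurling and P. Malliavin, "On the closure of characters and the zeros of entire functions," *Acta Math.*, vol. 118, 1967.

[18] B. N. Khabibullin, "Nonconstructive proofs of the Beurling–Malliavin theorem on the radius of completeness, and nonuniqueness theorems for entire functions," *Izv. Ross. Akad. Nauk Ser. Mat.*, vol. 58, 1994.

[19] B. Davis, "On the weak type (1,1) inequality for conjugate functions," *Proc. Amer. Math. Soc.*, vol. 44, 1974.

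[20] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.
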